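# A short proof of the counting theorem for inclusionwise maximal solutions of the 0-1 knapsack problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a 0-1 knapsack instance with $n$ positive integer weights and an integer capacity $c$ smaller than their sum. Jooken, Leyman and De Causmaecker expressed the number of inclusionwise maximal solutions (IMSs) of a given weight as a sum of up to $n$ subset sum counts. They deduced that the weight distribution of the IMSs can be computed with $O(nc)$ arithmetic operations on $O(c)$ stored integers. Their proof classifies the IMSs by their lightest unselected item. We show that this classification is unnecessary. The weight of an IMS already determines which items it must contain, so the desired number is a *single* subset sum count. The original sum is a telescoping expansion of this count, and the algorithm becomes Bellman's recursion on one array. We also give short proofs of the two bounds on IMSs from the same paper.

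## 1. Introduction

An instance of the 0-1 knapsack problem (Kellerer et al., 2004) consists of a capacity $c$ and items $1,\dots,n$, where item $i$ has weight $w_i$ and profit $p_i$. We identify a solution with its set $S$ of selected items, and write $w(S)=\sum_{i\in S}w_i$ and $p(S)=\sum_{i\in S}p_i$. The problem is to find

$$\max\{\,p(S) : S\subseteq\{1,\dots,n\},\ w(S)\le c\,\}.$$

Throughout, we use the assumptions of Jooken et al. (2022): all data are positive integers, and

$$c\ge w_1\ge w_2\ge\dots\ge w_n,\qquad w_1+\dots+w_n>c. \tag{1}$$

Jooken et al. (2022) predict the empirical hardness of an instance from features of the following solutions.

**Definition 1.** A set $S$ of items is an *inclusionwise maximal solution* (IMS) if $w(S)\le c$ and $w(S)+w_j>c$ for every item $j\notin S$.

Let $M(k)$ be the number of IMSs of weight $k$. For $0\le i\le n$ and $s\in\mathbb Z$, put

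$$N_i(s)=\bigl|\{A\subseteq\{1,\dots,i\}: w(A)=s\}\bigr|,\qquad W_i=w_{i+1}+\dots+w_n .$$

In the notation of Jooken et al., $M(k)$ is numberIMSWeight$(k)$ and $N_{i-1}(s)$ is numberSubsetsWeight$(i,s)$. Their Theorem 1 states that

$$M(k)=\sum_{i\,:\;w_i\ge c+1-k}N_{i-1}(k-W_i)\qquad(1\le k\le c). \tag{2}$$

From it they compute $M(1),\dots,M(c)$ in $O(nc)$ time and $O(c)$ space. As in their paper, time counts arithmetic operations and space counts stored integers apart from the input. We regard identity (2), together with this algorithm, as their main theorem.

This paper makes three contributions, all under the assumptions above.

1. We prove directly from Definition 1 that $M(k)=N_t(k-W_t)$, where $t$ is the number of items heavier than $c-k$. Identity (2) follows by telescoping.
2. We obtain the $O(nc)$ time and $O(c)$ space bounds by reading the values $M(k)$ from the ordinary subset sum array.
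3. We reprove their Theorems 2 and 3, so that all three of their theorems are covered at full strength. This last part uses only known ideas.

Section 2 reviews earlier arguments. Section 3 contains the proofs and compares them with those arguments. Section 4 works through an example, and Section 5 concludes.

## 2. Related work

The closest earlier work falls into two groups.

The first group optimizes over IMSs. It begins with the lazy bureaucrat scheduling problem of Arkin et al. (2003). Furini et al. (2015, 2017) find an IMS of minimum cost by dynamic programming, the later paper in $O(nc)$ time. They fix the lightest unselected item, which forces the items after it into the knapsack and leaves a two-sided weight constraint on the others. The recent study of Ciccarelli et al. (2026, Section 4.3) rests on the same decomposition.

The second group counts. Jooken et al. (2022) partition the IMSs into $n$ classes, again by the lightest unselected item. They characterize each class in a lemma, count its members of weight $k$, and add the results. The complements of IMSs are the minimal winning coalitions of a weighted voting game; see Staudacher et al. (2021) for dynamic programs in that setting. We also recall the same decomposition as the usual solution of the programming contest problem *Margaritas on the River Walk*, which asks for the total number of IMSs.

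Our ingredients are not new. The recursion for $N_i$ is the counting form of that of Bellman (1957). The fact that an IMS contains every item that fits in its unused capacity restates the definition, and is equivalent to Lemma 4.3 of Ciccarelli et al. (2026). As we recall it, Arkin et al. (2003) likewise separate short from long jobs, according to the time left before the deadline, in a preemptive variant of their problem. Our contribution is to apply this fact at a fixed total weight *in place of* the decomposition. We know of no earlier statement of the resulting one-term formula, although so elementary an identity may have been noticed before.

## 3. Results on inclusionwise maximal solutions

Fix an instance satisfying (1). Table 1 lists the results of this section.

**Table 1.** The results and their counterparts in Jooken et al. (2022).

| Result | Subject | Counterpart |
|---|---|---|
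| Theorem 1 | Number of IMSs of each weight | Theorem 1 |
| Corollary 1 | $O(nc)$ time and $O(c)$ space | Algorithm 1 |
| Theorem 2 | Lower bound on the profit | Theorem 2 |
| Theorem 3 | Cardinality constraint | Theorem 3 |

### 3.1. Counting-based results

A subset of $\{1,\dots,i\}$ either omits or contains item $i$. This gives Bellman's recursion

$$N_i(s)=N_{i-1}(s)+N_{i-1}(s-w_i)\qquad(1\le i\le n,\ s\in\mathbb Z), \tag{3}$$

where $N_0(0)=1$ and $N_0(s)=0$ for $s\ne0$.

**Theorem 1.** *Assume (1). Let $1\le k\le c$, and let $t=t(k)$ be the number of items heavier than $c-k$. Then*

$$M(k)\;=\;N_t(k-W_t)\;=\;\sum_{i=1}^{t}N_{i-1}(k-W_i).$$

Since $i\le t$ holds exactly when $w_i\ge c+1-k$, the last expression is the right-hand side of (2).

*Proof.* A set of weight $k$ leaves capacity $c-k\ge 0$ unused, so it is an IMS if and only if it contains all items of weight at most $c-k$. These are the items $t+1,\dots,n$, of total weight $W_t$. The rest of the set is an arbitrary subset of $\{1,\dots,t\}$ of weight $k-W_t$. This proves the first equality.

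For the second, (3) and $W_{i-1}=W_i+w_i$ give

$$N_{i-1}(k-W_i)=N_i(k-W_i)-N_{i-1}(k-W_{i-1}).$$

Hence the sum telescopes to $N_t(k-W_t)-N_0(k-W_0)$, and the last term is zero because $k\le c<W_0$. ∎

### 3.2. Dynamic programming algorithm

The algorithm needs only the first equality of Theorem 1.

**Algorithm 1.** Outputs $M(1),\dots,M(c)$ in this order.

```
A[0..c] ← (1, 0, ..., 0);   t ← 0;   W ← w[1] + ... + w[n]
for k = 1 to c:
    while t < n and w[t+1] > c − k:
        t ← t + 1;   W ← W − w[t]
        for s = c down to w[t]:   A[s] ← A[s] + A[s − w[t]]
    output A[k − W] if k ≥ W, and 0 otherwise
```

**Corollary 1.** *Under (1), Algorithm 1 outputs $M(1),\dots,M(c)$ using $O(nc)$ arithmetic operations. Its working storage is one array of $c+1$ integers and $O(1)$ further integers.*

*Proof.* By (3), each pass of the while loop preserves $W=W_t$ and $A[s]=N_t(s)$ for $0\le s\le c$. The descending order of $s$ ensures that $A[s-w_t]$ still has its old value when it is read. Since $t(k)$ is non-decreasing in $k$, the while loop ends with $t=t(k)$, so the output is $N_t(k-W_t)=M(k)$. There are at most $n$ passes in total, each of cost $O(c)$. ∎

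The five counting-based features of Jooken et al. (2022) are the number of IMSs and the minimum, maximum, mean and variance of their weights. They are determined by the first and last $k$ with $M(k)>0$ and by the three sums $\sum_k k^jM(k)$ for $j=0,1,2$. All of these can be maintained as the output is produced.

### 3.3. Bounding-based results

Jooken et al. (2022) derive their profit bound by formulating an integer program, relaxing it and solving the relaxation. We keep their lower bound on the weight of an IMS, which we also recall from Furini et al. (2017). We replace the two programs by one inequality, the standard dual certificate for the greedy bound of Dantzig (1957).

**Theorem 2.** *Assume (1). Let $b$ be the largest index with $w_b+\dots+w_n>c$, and put $D=c-w_b+1$. Let $\pi_1,\dots,\pi_n$ list the items by non-decreasing ratio of profit to weight, and let $f$ be the smallest index with $w_{\pi_1}+\dots+w_{\pi_f}\ge D$. Then every IMS $S$ satisfies*

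$$p(S)\ \ge\ \sum_{i<f}p_{\pi_i}+\frac{D-\sum_{i<f}w_{\pi_i}}{w_{\pi_f}}\,p_{\pi_f}.$$

*Proof.* The set $S$ omits some item $j\ge b$, so $w(S)\ge c+1-w_j\ge D$. Put $\rho=p_{\pi_f}/w_{\pi_f}>0$. The number $p_{\pi_i}-\rho w_{\pi_i}$ is non-positive for $i<f$ and non-negative for $i\ge f$. Therefore

$$p(S)=\rho\,w(S)+\sum_{j\in S}(p_j-\rho w_j)\ \ge\ \rho D+\sum_{i<f}(p_{\pi_i}-\rho w_{\pi_i}),$$

which is the stated bound. ∎

Dividing this bound by any upper bound on the optimal profit gives Corollary 1 of Jooken et al. (2022). The next proof is a condensed form of their own argument, included for completeness.

**Theorem 3.** *Assume (1). Let $0=m_0<m_1<\dots<m_g=n$ with $g\ge2$, and let group $i$ consist of the $s_i=m_i-m_{i-1}$ items $m_{i-1}+1,\dots,m_i$. Put $m=m_{g-1}$ and*

$$B=\max\Bigl\{\sum_{i=1}^{g-1}w_{m_{i-1}+1}\,n_i\ :\ n_i\in\{0,\dots,s_i\},\ \sum_{i=1}^{g-1}w_{m_i}n_i\le c\Bigr\}.$$

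*Let $z$ be the smallest $a\in\{0,\dots,s_g\}$ with $\sum_{i=m+1}^{m+a}w_i>c-B-w_{m+1}$, or let $z=s_g$ if there is none. Then every IMS contains at least $z$ items of group $g$.*

*Proof.* Let the IMS $S$ contain $l_i$ items of group $i$. As $z\le s_g$, we may assume that $S$ omits an item $j$ of group $g$. The choice $n_i=l_i$ is admissible in the definition of $B$, because $\sum_{i=1}^{g-1}w_{m_i}l_i\le w(S)\le c$. So the items of $S$ outside group $g$ weigh at most $\sum_{i=1}^{g-1}w_{m_{i-1}+1}l_i\le B$. By maximality,

$$c<w(S)+w_j\le B+\sum_{i=m+1}^{m+l_g}w_i+w_{m+1}.$$

Thus $a=l_g$ satisfies the inequality defining $z$, and $l_g\ge z$. ∎

### 3.4. Discussion

The earlier proof of the main theorem is already elementary, so Table 2 records exactly which steps have been removed.

**Table 2.** The two routes to the weight distribution of the IMSs.

| | Lightest unselected item | This paper |
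|---|---|---|
| Partition of the IMSs of weight $k$ | $n$ classes | None |
| Condition for membership | For each class: one item excluded, later items included, weight in an interval | Contains one fixed set of items |
| Formula used to compute $M(k)$ | Up to $n$ terms | One term |
| Computation | Bellman's recursion and accumulation in a second array | Bellman's recursion |

When the total weight is unknown, as it is in optimization, fixing the lightest unselected item is a natural way to learn which items are forced. In the counting theorem the weight $k$ is given, and it already supplies this information. The second half of the proof of Theorem 1 shows that the $n$ classes merely unroll recursion (3), which the algorithm evaluates anyway. That half serves only to recover the literal form (2), and none of the features depends on it.

The asymptotic running time is the same as that of Jooken et al. (2022). In both algorithms the counts have at most $n+1$ bits, so an exact addition of two counts costs $O(n)$ bit operations.

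## 4. A worked example

The following instance can be checked by hand. Take $c=11$ and weights $6,5,4,3,2$, and name each item by its weight. Table 3 applies Theorem 1. For $k\le7$ the forced items weigh at least $9$, so $M(k)=0$.

**Table 3.** The six IMSs of the example.

| $k$ | Forced items | $t(k)$ | $M(k)$ | IMSs of weight $k$ |
|---|---|---|---|---|
| 8 | $3,2$ | 3 | $N_3(3)=0$ | None |
| 9 | $2$ | 4 | $N_4(7)=1$ | $\{4,3,2\}$ |
| 10 | None | 5 | $N_5(10)=2$ | $\{6,4\},\{5,3,2\}$ |
| 11 | None | 5 | $N_5(11)=3$ | $\{6,5\},\{6,3,2\},\{5,4,2\}$ |

For comparison, formula (2) obtains the last row as

$$N_0(-3)+N_1(2)+N_2(6)+N_3(9)+N_4(11)=0+0+1+1+1.$$

## 5. Conclusions and further work

For $1\le k\le c$, the IMSs of weight $k$ are the sets of weight $k$ that contain every item of weight at most $c-k$. Their number is therefore one entry of the subset sum table. Under the assumptions of Jooken et al. (2022), this yields their counting identity and their time and space bounds without any decomposition of the IMSs.

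The dependence on $c$ remains the practical obstacle to computing the features. It would be interesting to test whether estimates of the single counts $N_t(k-W_t)$ give cheaper features that still predict the hardness of an instance.
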